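# A Short Proof of the Asymptotic Optimality of One-Group Shrinkage Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Chakrabarti (2017) showed that horseshoe-type priors are asymptotically optimal, with the exact constant, in two problems about sparse normal means. The posterior mean is asymptotically minimax, and the induced multiple tests are asymptotically Bayes optimal under sparsity (ABOS). We give a short proof of both results for their whole class of priors, including the empirical Bayes version of the tests. It rests on two inequalities. The first bounds the risk at zero by the prior mean of the weight given to the observation, and comes from integrating an exact derivative. The second shows that shrinkage wears off within a bounded distance of an explicit threshold, and comes from one use of Jensen's inequality. No concentration inequality for the posterior is needed. The argument also removes a logarithmic factor from the original risk bound, which closes a gap in one case of the original proof of exact minimaxity.

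**Keywords:** asymptotic minimaxity, ABOS, sparsity, global-local priors, horseshoe prior, Jensen's inequality.

## 1 Introduction

Let
$$X_i=\theta_i+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where the errors are independent standard normal variables and most of the means are zero. A one-group prior models each $\theta_i$ as a scale mixture of normals, with a small global scale $\tau$ and a heavy tailed local scale $\lambda_i$. The best known example is the horseshoe of Carvalho et al. (2010).

For the horseshoe, van der Pas et al. (2014) proved that the posterior mean attains the minimax rate. Datta and Ghosh (2013) proved that thresholding the posterior shrinkage weight attains the optimal testing risk up to a constant factor, and Ghosh et al. (2016) extended this to a large class of priors. Ghosh and Chakrabarti (2017), henceforth GC, obtained the exact constant in both problems. These are the main results of their paper: Theorem 1 with Corollary 1 for estimation, and Theorems 6 and 7 for testing.

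We reprove all four statements, with no additional hypothesis. Write $\kappa=1/(1+\tau^2\lambda^2)$ for the shrinkage coefficient and $T_\tau$ for the posterior mean of one coordinate. For small $\tau$ we show that
$$\mathbb E_0\,T_\tau(X)^2\le E(1-\kappa)
\qquad\text{and}\qquad
\Big(|x|-\sqrt{2\log(1/\tau^{2a})}\Big)\,E(\kappa\mid x,\tau)\le B .$$
Here $E(1-\kappa)$ is a prior expectation, $a$ is the tail index of $\lambda^2$, and $B$ depends on neither $x$ nor $\tau$. The first inequality controls the zero means. The second controls the signals in both problems.

We use no lemma from the literature on shrinkage priors. Apart from textbook inequalities, we quote only the values of the two benchmarks, the minimax risk and the risk of the Bayes Oracle. Neither involves the priors under study.

Section 2 describes the priors. Section 3 states the estimation results and compares the proof with earlier ones, and Section 4 does the same for testing. Section 5 is a brief discussion. All proofs are in Section 6.

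## 2 The Class of One-Group Priors

The priors considered by GC are
$$\theta_i\mid(\lambda_i^2,\tau)\sim N(0,\lambda_i^2\tau^2),\qquad \lambda_i^2\sim\pi_1(t)=Kt^{-a-1}L(t), \tag{2}$$
independently over $i$. Here $a>0$, the function $L:(0,\infty)\to(0,\infty)$ is measurable, and $K$ makes $\pi_1$ a probability density.

**Assumption 1.** There are positive constants $c_0$, $t_0$ and $M$ such that

1. $L(t)\ge c_0$ for all $t\ge t_0$;
2. $L(t)\le M$ for all $t>0$.

We may and do take $t_0\ge1$. GC also ask that $L$ be slowly varying with a positive limit at infinity, which we do not need. Following them, we call a prior with $a=1/2$ *horseshoe-type*. The horseshoe itself has $L(t)=t/(1+t)$.

Put $\kappa_i=1/(1+\tau^2\lambda_i^2)$. The posterior mean of $\theta_i$ is
$$T_\tau(X_i)=X_i\,E(1-\kappa_i\mid X_i,\tau),$$
and $T_\tau(\mathbf X)$ denotes the vector of these means. Our bounds are expressed through
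$$w_\tau=E(1-\kappa_i),\qquad \zeta_\tau=\sqrt{2\log(1/\tau^{2a})}. \tag{3}$$
As $\tau\to0$, we have $\zeta_\tau\to\infty$, and $w_\tau\to0$ by dominated convergence. Fix $\tau_0\in(0,1)$ such that $w_\tau\le1/2$ and $\zeta_\tau\ge1$ whenever $0<\tau\le\tau_0$.

The symbols $E$ and $\Pr$ refer to the Bayesian model (1)–(2), while $\mathbb E$ and $\mathbb P$ refer to the true law of the data. A standard normal variable is denoted by $Z$, its density by $\phi$ and its distribution function by $\Phi$. For positive sequences, $A_n\lesssim B_n$ means $A_n=O(B_n)$, $A_n\asymp B_n$ means $A_n\lesssim B_n\lesssim A_n$, and $A_n\sim B_n$ means $A_n/B_n\to1$.

## 3 Asymptotic Minimaxity

Let $\ell_0[q_n]$ be the set of vectors in $\mathbb R^n$ with at most $q_n$ non-zero coordinates. Suppose that $q_n\to\infty$ and $q_n=o(n)$. Donoho et al. (1992) showed that
$$\inf_{\hat\theta}\sup_{\theta_0\in\ell_0[q_n]}\mathbb E_{\theta_0}\|\hat\theta-\theta_0\|^2\sim2q_n\log(n/q_n). \tag{4}$$
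Denote the worst case risk of the posterior mean by
$$\mathcal R_n(\tau)=\sup_{\theta_0\in\ell_0[q_n]}\mathbb E_{\theta_0}\|T_\tau(\mathbf X)-\theta_0\|^2 .$$

**Theorem 1.** *Let the prior (2) satisfy Assumption 1, with any $a>0$. There is a constant $B$, depending only on $\pi_1$, such that for all $n$ and all $0<\tau\le\tau_0$,*
$$\mathcal R_n(\tau)\le q_n(\zeta_\tau+B+1)^2+(n-q_n)\,w_\tau . \tag{5}$$
*In particular, if $\tau\to0$ as $n\to\infty$, then*
$$\mathcal R_n(\tau)\lesssim
\begin{cases}
q_n\log(1/\tau^{2a})+(n-q_n)\,\tau^{2a}&\text{if }0<a<1,\\
q_n\log(1/\tau^{2a})+(n-q_n)\,\tau&\text{if }a\ge1.
\end{cases} \tag{6}$$

This implies Theorem 1 of GC, in which the second term of (6) carries a further factor of order $\sqrt{\log(1/\tau)}$. Since the leading constant in (5) is explicit, their Corollary 1 follows by substitution.

**Corollary 1.** *In Theorem 1, let $a\ge1/2$. Take either $\tau=(q_n/n)^\alpha$ with $\alpha\ge1$, or $\tau=(q_n/n)\sqrt{\log(n/q_n)}$, and in the latter case set $\alpha=1$. Then*
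$$1\le\liminf_{n\to\infty}\frac{\mathcal R_n(\tau)}{2q_n\log(n/q_n)}\le\limsup_{n\to\infty}\frac{\mathcal R_n(\tau)}{2q_n\log(n/q_n)}\le2a\alpha . \tag{7}$$
*Thus $T_\tau(\mathbf X)$ attains the minimax rate. For horseshoe-type priors with $\tau=q_n/n$ or $\tau=(q_n/n)\sqrt{\log(n/q_n)}$,*
$$\mathcal R_n(\tau)\sim2q_n\log(n/q_n).$$

**Remark 1.** The logarithmic factor removed in (6) matters. When $a=1/2$ and $\tau=(q_n/n)\sqrt{\log(n/q_n)}$, the bound (45) of GC for the zero means is of order $q_n\log(n/q_n)$. This is the order of the main term, so that bound does not yield the exact constant in their (47). In (5) the zero means contribute only $O(q_n\sqrt{\log(n/q_n)})$, so their conclusion holds as stated.

### 3.1 A Comparison with Earlier Work

GC control a signal by cutting the posterior of $\kappa$ at a level $\eta$. They estimate the part below $\eta$ through two changes of variable, which lead to a ratio of incomplete gamma integrals. For the part above $\eta$ they import a concentration inequality from Ghosh et al. (2016), which has a second parameter $\delta$. Further parameters locate the threshold, and the exact constant emerges when all of these are sent to their limits. Lemma 2 below replaces this construction by Jensen's inequality and two crude bounds on the marginal density.

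For a zero mean, GC follow van der Pas et al. (2014) in splitting the risk integral at a threshold and estimating the two pieces. Lemma 1 below bounds the whole integral at once, for every mixing distribution, and gives a smaller bound.

Other work has different aims. Van der Pas et al. (2016) obtain the minimax rate, without the constant, for a wider class of priors. Song (2020) studies how the tail index affects sharp minimaxity. Han (2026) derives much finer risk expansions, including the exact asymptotics of the risk at zero. His results include the case in Remark 1 when $\pi_1$ is three times continuously differentiable, has a prescribed tail expansion and varies regularly at the origin. Assumption 1 implies none of these conditions. Wakayama (2026) proves sharp minimaxity for the horseshoe and two other families when the amount of shrinkage is learned from the data.

Several ingredients of our proof are known. Combining a bound at zero with a bounded shrinkage property, $|x-T_\tau(x)|\le\zeta_\tau+B$, is the scheme that Johnstone and Silverman (2004) used for two-groups priors. Jiang and Zhang (2009, inequality (A.1)) used Jensen's inequality to bound the squared score of a normal mixture in terms of the logarithm of its density. Lemma 2 adapts that idea to a ratio of two values of the density. The representation of $T_\tau$ as a logarithmic derivative is Tweedie's formula (Robbins 1956). Pointwise bounds like (15) appear in Ghosh et al. (2016) and in GC. We have not found the proof of (16), or the use of Jensen's inequality to obtain (17), in earlier work on these priors.

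## 4 Asymptotic Bayes Optimality Under Sparsity

Suppose now that the means in (1) are drawn independently from $(1-p)\delta_{\{0\}}+pN(0,\psi^2)$, so that
$$X_i\overset{\text{i.i.d.}}{\sim}(1-p)N(0,1)+pN(0,1+\psi^2). \tag{8}$$
We test $H_{0i}:\theta_i=0$ against $H_{Ai}:\theta_i\ne0$ for every $i$. The Bayes risk of a procedure is its expected number of wrong decisions. The parameters $p$ and $\psi$ depend on $n$ as in Bogdan et al. (2011).

**Assumption 2.** As $n\to\infty$, we have $p\to0$, $\psi^2\to\infty$ and
$$\psi^{-2}\log\{\psi^2(1-p)^2/p^2\}\to C\in(0,\infty).$$

The rule with the smallest Bayes risk is called the Bayes Oracle. Under Assumption 2, Bogdan et al. (2011) showed that its risk satisfies
$$R^{BO}_{Opt}\sim np\,\{2\Phi(\sqrt C)-1\}. \tag{9}$$
A procedure is ABOS if its risk is asymptotically equivalent to $R^{BO}_{Opt}$.

The rule induced by a one-group prior, proposed by Carvalho et al. (2010), is
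$$\text{reject }H_{0i}\quad\text{if and only if}\quad E(1-\kappa_i\mid X_i,\tau)>1/2. \tag{10}$$
Let $R_{OG}$ be its Bayes risk. When $p$ is unknown, $\tau$ may be replaced by the estimate of van der Pas et al. (2014),
$$\hat\tau=\max\Big\{\frac1n,\ \frac1{c_2n}\sum_{j=1}^n1\big\{|X_j|>\sqrt{c_1\log n}\big\}\Big\}, \tag{11}$$
where $c_1\ge2$ and $c_2\ge1$ are fixed. Let $R^{EB}_{OG}$ be the Bayes risk of this plug-in rule.

**Theorem 2.** *Let the data follow (8) under Assumption 2, and let the prior (2) satisfy Assumption 1 with $a\in[1/2,1)$. If $\tau/p^\alpha$ has a limit in $(0,\infty)$ for some $\alpha\ge1$, then*
$$\lim_{n\to\infty}\frac{R_{OG}}{R^{BO}_{Opt}}=\frac{2\Phi(\sqrt{2a\alpha C})-1}{2\Phi(\sqrt C)-1}. \tag{12}$$
*In particular, the rule (10) is ABOS when $a=1/2$ and $\alpha=1$.*

**Theorem 3.** *Let the data and the prior be as in Theorem 2, and let $p\propto n^{-\beta}$ with $0<\beta<1$. Then $R^{EB}_{OG}/R^{BO}_{Opt}$ converges to the right side of (12) with $\alpha=1$. In particular, the empirical Bayes rule is ABOS for horseshoe-type priors.*

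Theorem 2 is Theorem 6 of GC, and the case $a=1/2$ of Theorem 3 is their Theorem 7. The original proofs combine the truncation described in Section 3.1 with the statements or methods of five further theorems of Ghosh et al. (2016). Here one argument proves both. Our lemmas place the rejection region between two deterministic thresholds, simultaneously for all $\tau$ of the right order. The dependence between $\hat\tau$ and $X_i$ therefore needs no separate treatment.

## 5 Discussion

The proof separates the two things asked of a one-group prior. Noise is suppressed because the prior mean of $1-\kappa$ is small, and Lemma 1 uses nothing else. Signals are retained because, beyond $\zeta_\tau$, the marginal density equals $\tau^{2a}$ up to powers of $|x|$. Only the logarithms of these powers enter Lemma 2. This is why crude estimates give exact constants, and why neither smoothness nor slow variation of $L$ is required.

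We have confined ourselves to the exact optimality results of GC. Their Theorems 2–5, on the empirical Bayes estimation rate, posterior spread and posterior contraction, are not reproved here.

## 6 Proofs

In the two lemmas we work with one coordinate and drop its index. Given $\kappa$, the observation is $N(0,1/\kappa)$. By Bayes' formula, for bounded measurable $g$,
$$E(g(\kappa)\mid x,\tau)=\frac{E\big[g(\kappa)\sqrt\kappa\,e^{-\kappa x^2/2}\big]}{f(x)},\qquad f(x)=E\big[\sqrt\kappa\,e^{-\kappa x^2/2}\big]. \tag{13}$$
Also $1-\kappa\le\min(1,\tau^2\lambda^2)\le\tau\lambda$, so that
$$w_\tau\le
\begin{cases}
\displaystyle KM\int_0^\infty\min(1,\tau^2t)\,t^{-a-1}\,dt=\frac{KM}{a(1-a)}\,\tau^{2a}&\text{if }0<a<1,\\[2ex]
\tau\,E\lambda&\text{if }a\ge1.
\end{cases} \tag{14}$$
In the second case, $E\lambda\le1+KM\int_1^\infty t^{-a-1/2}\,dt<\infty$.

**Lemma 1.** *Let $\lambda^2$ have any distribution on $(0,\infty)$, and suppose that $w_\tau\le1/2$. Then*
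$$E(1-\kappa\mid x,\tau)\le2w_\tau e^{x^2/2}\quad\text{for all }x, \tag{15}$$
*and*
$$\mathbb E_0\,T_\tau(X)^2\le w_\tau . \tag{16}$$

*Proof.* Put $h(x)=e^{x^2/2}f(x)=E[\sqrt\kappa\,e^{(1-\kappa)x^2/2}]$. Then $h(x)\ge h(0)\ge E\kappa\ge1/2$. For $g(\kappa)=1-\kappa$, the numerator in (13) is at most $w_\tau$, which gives (15).

Since $\kappa$ is bounded, we may differentiate $h$ under the expectation. This gives $T_\tau=h'/h$ and, for $x\ge0$,
$$0\le h'(x)\phi(x)=E\big[(1-\kappa)\,\sqrt\kappa x\,\phi(\sqrt\kappa x)\big]\le w_\tau/4,$$
because $u\phi(u)\le\phi(1)<1/4$ for all $u$. As $T_\tau$ is odd and $h'/h^2=(-1/h)'$,
$$\mathbb E_0\,T_\tau(X)^2=2\int_0^\infty(h'\phi)\,\frac{h'}{h^2}\,dx\le\frac{w_\tau}2\int_0^\infty\frac{h'}{h^2}\,dx\le\frac{w_\tau}{2h(0)}\le w_\tau .\qquad\square$$

**Lemma 2.** *Let the prior (2) satisfy Assumption 1, with any $a>0$. There is a constant $B>0$, depending only on $\pi_1$, such that for all $0<\tau\le\tau_0$ and all $x\in\mathbb R$,*
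$$(|x|-\zeta_\tau)\,E(\kappa\mid x,\tau)\le B. \tag{17}$$

*Proof.* Write $\zeta=\zeta_\tau$. The left side is even in $x$ and is non-positive for $|x|\le\zeta$, so let $x>\zeta\ge1$. By Jensen's inequality and (13),
$$\exp\Big\{\frac{x^2-\zeta^2}2\,E(\kappa\mid x,\tau)\Big\}\le E\big(e^{\kappa(x^2-\zeta^2)/2}\mid x,\tau\big)=\frac{f(\zeta)}{f(x)}. \tag{18}$$

We first bound the numerator. If $\lambda^2\le(\tau\zeta)^{-2}$, then $(1-\kappa)\zeta^2\le1$, and so $e^{-\kappa\zeta^2/2}\le e^{(1-\zeta^2)/2}=\sqrt e\,\tau^{2a}$. The complementary event has probability at most $(KM/a)(\tau\zeta)^{2a}$, since $L\le M$. Hence
$$f(\zeta)\le(\sqrt e+KM/a)\,\tau^{2a}x^{2a}.$$

For the denominator, put $s=t_0x^2/\tau^2\ge t_0$. The event $s\le\lambda^2\le2s$ has probability at least $Kc_02^{-a-1}s^{-a}$. On this event $x^2\le1/\kappa\le3t_0x^2$, so $\sqrt\kappa\,e^{-\kappa x^2/2}\ge(3et_0)^{-1/2}x^{-1}$. Hence
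$$f(x)\ge b\,\tau^{2a}x^{-2a-1},$$
where $b>0$ depends only on $\pi_1$.

The factors $\tau^{2a}$ cancel, leaving $f(\zeta)/f(x)\le Dx^{4a+1}$ for a constant $D\ge1$. Taking logarithms in (18),
$$(x^2-\zeta^2)\,E(\kappa\mid x,\tau)\le2\log D+(8a+2)\log x\le Bx,$$
with $B=2\log D+8a+2$. Dividing by $x+\zeta\ge x$ gives (17). $\square$

**Proof of Theorem 1.** Since $0\le\kappa\le1$, Lemma 2 gives
$$|x-T_\tau(x)|=|x|\,E(\kappa\mid x,\tau)\le\zeta_\tau+B\quad\text{for all }x.$$
As $\mathbb E_{\theta_0}(X_i-\theta_{0i})^2=1$, Minkowski's inequality shows that every coordinate has risk at most $(\zeta_\tau+B+1)^2$. A vector in $\ell_0[q_n]$ has at least $n-q_n$ zero coordinates. Apply (16) to $n-q_n$ of them, and the preceding bound to the other $q_n$ coordinates. This proves (5), and (6) follows from (14). $\square$

**Proof of Corollary 1.** Since $a\ge1/2$, (14) gives $w_\tau\lesssim\tau$. For each of the stated choices of $\tau$,
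$$nw_\tau\lesssim q_n\sqrt{\log(n/q_n)}\qquad\text{and}\qquad\zeta_\tau^2\sim4a\alpha\log(n/q_n).$$
The upper bound in (7) now follows from (5). The lower bound holds for every estimator, by (4). $\square$

**Proof of Theorems 2 and 3.** Let $\tilde\tau=\tau$ in Theorem 2. In Theorem 3, let $\tilde\tau=\hat\tau$ and $\alpha=1$. Throughout, $n$ is sufficiently large. With $\sigma^2=1+\psi^2$, Assumption 2 gives
$$2\log(1/p)/\sigma^2\to C. \tag{19}$$

*Step 1: the order of the global scale.* There are constants $0<b_1<b_2$ such that
$$G=\{b_1p^\alpha\le\tilde\tau\le b_2p^\alpha\}\qquad\text{satisfies}\qquad\mathbb P(G^c)=o(p). \tag{20}$$
In Theorem 2 this holds by hypothesis. In Theorem 3, the sum $N$ in (11) is binomial with parameters $n$ and
$$r=(1-p)\,\mathbb P\big(|Z|>\sqrt{c_1\log n}\big)+p\,\mathbb P\big(\sigma|Z|>\sqrt{c_1\log n}\big).$$
The first probability is at most $1/n=o(p)$. The second has a positive limit, because $(\log n)/\sigma^2\to C/(2\beta)$ by (19). Thus $r\asymp p$ and $nr\asymp n^{1-\beta}$. Chernoff's bound gives
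$$\mathbb P(|N-nr|>nr/2)\le2e^{-nr/12}=o(p).$$
Outside this event, $\hat\tau=N/(c_2n)$ lies between $r/(2c_2)$ and $3r/(2c_2)$. This proves (20).

*Step 2: two deterministic thresholds.* Put $z=\sqrt{4a\alpha\log(1/p)}$, so that $e^{-z^2/2}=p^{2a\alpha}\le p$. Uniformly on $G$, we have $\tilde\tau\le\tau_0$, $\zeta_{\tilde\tau}^2=z^2+O(1)$ and, by (14), $w_{\tilde\tau}\lesssim e^{-z^2/2}$.

Inequalities (15) and (17) hold for every $x$ and every $\tau\le\tau_0$, so on $G$ we may evaluate them at $(X_i,\tilde\tau)$. If $H_{0i}$ is rejected, (15) gives $e^{X_i^2/2}>1/(4w_{\tilde\tau})$. If it is accepted, the posterior mean of $\kappa_i$ is at least $1/2$, and (17) gives $|X_i|\le\zeta_{\tilde\tau}+2B$. Hence there is a constant $A>0$ such that, on $G$ and for every $i$,
$$\begin{aligned}
H_{0i}\text{ rejected}\ &\Longrightarrow\ |X_i|>z_-:=\sqrt{z^2-A},\\
H_{0i}\text{ accepted}\ &\Longrightarrow\ |X_i|\le z_+:=z+A.
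\end{aligned} \tag{21}$$

*Step 3: the risk.* Let $R$ be the Bayes risk of the rule that uses $\tilde\tau$. The observation $X_i$ is distributed as $Z$ under $H_{0i}$ and as $\sigma Z$ under $H_{Ai}$. Therefore (21) gives
$$p\,\mathbb P(\sigma|Z|\le z_-)-\mathbb P(G^c)\ \le\ \frac Rn\ \le\ p\,\mathbb P(\sigma|Z|\le z_+)+\mathbb P(|Z|>z_-)+\mathbb P(G^c).$$
By Mills' inequality,
$$\mathbb P(|Z|>z_-)\le e^{-z_-^2/2}/z_-\le e^{A/2}p/z_-=o(p).$$
By (19), both $z_-/\sigma$ and $z_+/\sigma$ tend to $\sqrt{2a\alpha C}$. Together with (20), this yields
$$\frac R{np}\to2\Phi(\sqrt{2a\alpha C})-1 .$$
Comparing with (9) proves both theorems. $\square$
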